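# FINITE BUT NOT SMALL: EXACT STATES FOR EVENLY SPACED SCALES AND THE MULTIPLICATIVE RANK OF PROGRESSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite state space can be far too large to store. Recent work on composable ordinal interfaces shows that a scalar repeatedly multiplied by its $Q$ category centers can be decoded exactly with finitely many states. We ask how small that number can be when the centers are evenly spaced. If their gaps to $0$ and $1$ are comparable to the spacing, the minimum is $\exp(Q^{1/2+o(1)})$, uniformly over real offsets. For the centers $j/(Q+1)$, its logarithm is asymptotic to $\pi\sqrt{(2\log 2)/3}\,\sqrt{Q\log Q}$ along a density-one set of $Q$. The obstruction is the multiplicative rank of arithmetic progressions, for which we prove a sharp theorem: the nonzero terms of a nonconstant $n$-term progression in $\mathbb C$ generate a group of rank at least $(1/2-o(1))\,n/\log n$. Equivalently, a progression in a rank-$r$ multiplicative group, with zero adjoined, has length at most $(2+o(1))\,r\log r$. The published bounds we know for general groups are exponential in $r$. It also follows that the longest progression in the product set of $r$ complex numbers has maximum length $(2+o(1))\,r\log r$. This improves bounds of $O(r^{3/2})$ and, under the generalized Riemann hypothesis, $O(r^{1+\varepsilon})$.

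## 1 INTRODUCTION

Equal products save states. On a scale of tenths, taking $.9$ of $.4$ has the same effect as taking $.6$ of $.6$, so an exact interface needs only one set of thresholds for both chains. A designer who may shift and stretch the scale could hope to create enough such coincidences to keep the interface small.

We study this possibility in the model of Anonymous (2027), where category centers are both multipliers and decoding references. That paper identifies the smallest exact state space and remarks that it can be large. For the centers $j/(Q+1)$, its upper bound is $\exp((1+o(1))Q\log\log Q)$. We show that the truth is $\exp(\Theta(\sqrt{Q\log Q}))$, and we find the constant in the exponent for almost all $Q$. No offset gives a polynomial count, provided the end gaps stay comparable to the spacing.

Arbitrary real offsets are the difficult case. An offset can be an algebraic number of large degree, chosen anew for each $Q$ to create multiplicative relations. Arguments for a fixed number field then fail, and uniform unit-equation bounds guarantee only logarithmically many independent centers. We prove that no complex progression has asymptotically smaller multiplicative rank than an interval of integers centered at zero.

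The results are asymptotic and unconditional. The state bounds concern exact decoding after every finite chain of centers.

## 2 Related Work

**Exact reuse.** Anonymous (2027, Theorem A.10) characterizes the minimal exact refinement by a set of backward thresholds, and bounds its size by counting multisets of multipliers. We start from that characterization. Our question is how many of those multisets have different products.

**Progressions in multiplicative groups.** Beukers & Schlickewei (1996) bound the number of solutions of $x+y=1$ in a group of finite rank. Their result limits progressions in a rank-$r$ subgroup of $\mathbb C^\times$ to length $\exp(O(r+1))$. Harrison et al. (2026, Corollary 2.2) obtain an exponential bound for generalized progressions in a wider class of groups. Counting all solutions cannot give a polynomial bound, because unit equations can have superpolynomially many (Erdős et al., 1988). Cassels (1961) shows that more than half the integer translates of a fixed algebraic irrational are independent, asymptotically and not uniformly in that number. Our bound is uniform and asymptotically sharp, but it concerns ordinary progressions only.

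**Progressions in product sets.** For $r$ complex numbers, Zhelezov (2014) bounds the length of a progression in their product set by $O(r^{3/2})$ and constructs one of length $\Omega(r\log r)$. Zhelezov (2015) proves $O(r\log r)$ for natural numbers, and $O_\varepsilon(r^{1+\varepsilon})$ for complex numbers under the generalized Riemann hypothesis. We obtain the complex asymptotic, including its constant, without that hypothesis.

**Borrowed methods.** Comparing a product of polynomial values with its small prime factors goes back to Chebyshev. Setting aside the term most divisible by each prime is a device of Erdős (1955). Trace bounds for rank are standard (Alon, 2009), including for vectors whose supports rarely meet (Barak et al., 2011). The step specific to this paper is to choose the discarded terms by an orthogonal projection. Their number then depends on the rank and not on the number of places of the field.

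## 3 The Interface and Its State Count

A *bank* is a list $0<c_0<\dots<c_{Q-1}<1$. Its boundaries are $b_i=(c_i+c_{i+1})/2$, and its decoder is $D_c(s)=\sum_i\mathbf 1\{s>b_i\}$. An *exact interface* has an encoding $E$, transitions $F_j$ and a readout $O$ such that
$$E(c_js)=F_j(E(s)),\qquad O(E(s))=D_c(s)\qquad(s\in[0,1],\ 0\le j<Q).$$
Let $N(c)$ be the least number of states. Theorem A.10 of Anonymous (2027) gives
$$N(c)=1+|\mathcal T|,\qquad \mathcal T=\{b_i/a:\ a\text{ is a product of centers}\}\cap(0,1),\tag{1}$$
where repeated factors and the empty product are allowed. Indeed, some chain gives two scalars different labels exactly when a point of $\mathcal T$ separates them. If $\Pi$ is the set of distinct products exceeding $b_0$, then
$$|\Pi|\le N(c)\le Q|\Pi|.\tag{2}$$

Fix $B\ge1$. A *full-range bank* has the form
$$c_j=\frac{j+u}{M},\qquad M=Q-1+u+v,\qquad u,v\in[1/B,B].\tag{3}$$
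The real parameters $u,v$ may depend on $Q$. The *standard bank* has $u=v=1$.

A *progression* is a set $\{h(i-\alpha):1\le i\le n\}$ with $h,\alpha\in\mathbb C$ and $h\ne0$. Its *rank* is the largest number of multiplicatively independent nonzero terms. All logarithms are natural.

## 4 How Many Terms of a Progression Must Be Independent?

**The least rank (Theorem A.4).** The minimum rank of an $n$-term progression is
$$\left(\frac12+o(1)\right)\frac n{\log n}.\tag{4}$$
An interval of integers centered at zero attains this asymptotic.

**Why algebraic offsets do not help.** Each absolute value on $\mathbb Q(\alpha)$ gives a vector $(\log|i-\alpha|)_i$. Together with the constants, these vectors span a space whose dimension $R$ is at most the rank plus one. Outside one set of at most $2R$ coordinates, no vector in that space has a dominant entry. Chebyshev's comparison therefore works on the remaining coordinates, uniformly in the field.

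If the rank is small, the comparison forces many primes near $n$ to divide terms. Their valuation vectors have supports that rarely meet. A trace estimate then bounds the degree of $\alpha$. For bounded degree at least two, a finer estimate gives the constant $47/60-(2/5)\log2=.506\ldots$, which exceeds $1/2$.

**Groups and product sets (Corollary A.5).** Over groups $\Gamma\le\mathbb C^\times$ of rank $r$, the greatest length of a progression in $\Gamma\cup\{0\}$ is $(2+o(1))r\log r$. The same asymptotic holds for progressions in $S\cdot S$, over sets $S$ of $r$ complex numbers.

## 5 How Many States Does an Evenly Spaced Bank Need?

**Every full-range bank (Theorem B.3).** For an absolute $c_*>0$ and large $Q$, uniformly in $u,v$,
$$c_*\sqrt{Q\log\log Q}\le\log N(c)\le\left(\pi\sqrt{2/3}+o(1)\right)\sqrt{Q\log Q}.\tag{5}$$
The upper bound is an asymptotic equality for transcendental $u$. It has the correct order for algebraic $u$ of bounded degree, which includes all rational offsets.

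**The standard bank (Theorem B.4).** Along a set of $Q$ of natural density one,
$$\log N(c)\sim\pi\sqrt{\frac{2\log2}{3}}\,\sqrt{Q\log Q}.\tag{6}$$

**Why the bounds match.** Using the $i$th largest center spends about $i$ units of a budget of about $Q\log Q$. Admissible chains thus resemble integer partitions, with typical parts of order $\sqrt{Q\log Q}$. For almost all $Q$, a fraction $\log2$ of the relevant numerators have a large prime factor of their own. Their multiplicities can be recovered from the product. Almost all the other numerators use only primes up to about $\sqrt Q$, and they yield too few products to affect the leading term.

**Fixed anchors (Theorem B.5).** Suppose the extreme centers of evenly spaced banks tend to $0<\ell<\bar a<1$, where $\bar a^H<\ell<\bar a^{H-1}$. Then $N(c)$ lies between constant multiples of $(Q/\log Q)^H$ and $Q^H$. In this regime, the $O(Q^H)$ bound of Anonymous (2027) can be improved by at most logarithmic factors. That paper's equal-logit bank, $c_j=.02+.96(j+1)/Q$, has $H=194$.

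**Giving up even spacing (Proposition B.6).** Moving each center of a full-range bank by at most a fraction $\varepsilon<1$ of the spacing can reduce the count to $O(Q^2\log Q/\varepsilon)$. The lower bound (5) therefore depends on exact even spacing.

## 6 Discussion and Limitations

An evenly spaced full-range scale cannot be composed with itself exactly using polynomially many states. The cause is a lower bound on multiplicative rank that holds for every complex progression.

Three gaps remain. For algebraic offsets of unbounded degree, the two sides of (5) differ by a factor of order $\sqrt{\log Q/\log\log Q}$. Equation (6) is proved for almost all $Q$, because it uses the distribution of smooth numbers in almost all short intervals. For progressions that avoid zero, the best constant in (4) lies between $1/2$ and $1$, and we do not determine it. We also give no numerical thresholds, so the theorems make no claim about a particular small bank.

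## A Rank Results

**Notation.** Write $[n]=\{1,\dots,n\}$ and $L=\log n$, with $n$ sufficiently large. The letter $p$ denotes a prime. Constants are absolute unless subscripted, and $C$ may change between statements.

If $\alpha$ is transcendental, the numbers $i-\alpha$ are independent, so the progression has rank at least $n-1$. If $\alpha\in[n]$, the progression contains $\pm h\{1,\dots,\lfloor n/2\rfloor\}$ for one choice of sign, so its rank is at least $\pi(n/2)$. The setup and the two lemmas below assume that $\alpha$ is algebraic and $\alpha\notin[n]$.

### A.1 The Space of Logarithms

Let $f\in\mathbb Z[X]$ be the primitive minimal polynomial of $\alpha$, with degree $d$, leading coefficient $f_d\ge1$ and discriminant $\Delta$. Each $f(i)$, $i\in[n]$, is a nonzero integer.

Let $V\subseteq\mathbb R^n$ be spanned by the constant vectors and the vectors $(\phi(i-\alpha))_i$, where $\phi:\mathbb Q(\alpha)^\times\to\mathbb R$ is a homomorphism. Modulo constants, such a vector is determined by the values of $\phi$ on ratios of terms. Hence
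$$R:=\dim V\le\text{rank}+1.$$

Let $P$ be the orthogonal projection onto $V$, and put $\lambda_i=\|Pe_i\|^2$. Then $\sum_i\lambda_i=R$. For $x\in V$ we have $x(i)=\langle x,Pe_i\rangle$, so
$$x(i)^2\le\lambda_i\|x\|^2,\qquad \lambda_i\ge2x(i)-\|x\|^2.\tag{7}$$
The set $I=\{i:\lambda_i\le1/2\}$ therefore satisfies
$$|I|\ge n-2R,\qquad x(i)^2\le\sum_{j\ne i}x(j)^2\quad(i\in I,\ x\in V).\tag{8}$$

**Valuation vectors.** Normalize $v_p(p)=1$. For each root $\zeta\in\overline{\mathbb Q}_p$ of $f$, define
$$x_{p,\zeta}(i)=\max\{0,v_p(i-\zeta)\}.$$
This vector equals $(v_p(i-\zeta))_i$ if $\zeta$ is integral, and it is zero otherwise. In both cases it belongs to $V$. Gauss's lemma gives $|f_d|_p\prod_\zeta\max(1,|\zeta|_p)=1$, and consequently
$$v_p(f(i))=\sum_\zeta x_{p,\zeta}(i),\qquad \sum_{\substack{\zeta\ne\zeta'\\ \text{both integral}}}v_p(\zeta-\zeta')\le v_p(\Delta).\tag{9}$$
For the inequality, write $|\Delta|_p$ as the product, over ordered pairs of distinct roots, of
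$$\frac{|\zeta-\zeta'|_p}{\max(1,|\zeta|_p)\max(1,|\zeta'|_p)}.$$
Every factor is at most one.

Let $i_0$ maximize $x=x_{p,\zeta}$ on $[n]$. The ultrametric inequality gives
$$x(i)\le v_p(i-i_0)\qquad(i\ne i_0).\tag{10}$$
At most $\lfloor n/p^k\rfloor$ of these differences are divisible by $p^k$. Thus
$$\sum_{i\ne i_0}x(i)\le v_p(n!)\le\frac n{p-1},\qquad \sum_{i\ne i_0}x(i)^2\le\sum_{k\ge1}\frac{(2k-1)n}{p^k}\le\frac{6n}p.\tag{11}$$

### A.2 Height and Degree

Summing over the complex roots $z$ of $f$, define
$$W=\log f_d+\sum_z\log\max(n,|z|).$$
The triangle inequality gives
$$W\ge dL,\qquad \log|f(i)|\le W+d\log2,\qquad \log|\Delta|\le2dW.\tag{12}$$
The last bound uses $|z-z'|\le\max(n,|z|)\max(n,|z'|)$.

**Lemma A.1 (uniform Chebyshev comparison).** *For $2\le y\le n$,*
$$|I|\,W\le dn(\log y+C)+\sum_{y<p\le n}\log p\sum_{i\in I}v_p(f(i)).$$

*Proof.* For a complex root $z$, put $x_z(i)=\log\bigl(|i-z|/\max(n,|z|)\bigr)$. This vector lies in $V$. Let $i_z\in[n]$ be nearest to $z$. We claim that
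$$|x_z(i)|\le\log\frac{4n}{|i-i_z|}\qquad(i\ne i_z).$$
If $|z|\ge2n$, then $|x_z(i)|\le\log2$. Otherwise, use $x_z(i)\le\log2$ and $|i-z|\ge|i-i_z|/2$.

It follows that $\sum_{i\ne i_z}x_z(i)^2=O(n)$. If $i_z\in I$, then (8) gives $x_z(i_z)^2=O(n)$ as well. By Cauchy–Schwarz, $\sum_{i\in I}|x_z(i)|=O(n)$. Since $\log|f(i)|=W+\sum_zx_z(i)$,
$$\sum_{i\in I}\log|f(i)|\ge|I|W-O(dn).$$

Now factor each $f(i)$. For $p>n$, the vector $x_{p,\zeta}$ has at most one nonzero entry, so it vanishes on $I$ by (8). For $p\le y$, equations (8), (9) and (11) give
$$\sum_{i\in I}v_p(f(i))\le d\left(\frac n{p-1}+\sqrt{\frac{6n}p}\right).$$
The estimates $\sum_{p\le y}\log p/(p-1)=\log y+O(1)$ and $\sum_{p\le n}\log p/\sqrt p=O(\sqrt n)$ finish the proof. □

**Lemma A.2 (large degree forces large rank).**
$$R\ge\frac n{24L}\bigl(\log\min(d,n)-C\bigr).$$

*Proof.* Put $k=\lfloor\min(d,n)^{1/4}\rfloor$. The claim is immediate if $R>n/8$, and it holds for $k=1$ by enlarging $C$. Assume $R\le n/8$ and $k\ge2$. Then $|I|\ge3n/4$, and Lemma A.1 with $y=n$ gives $W\le\frac32dL$.

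Let $\mathcal P$ be the set of primes in $(n/k,n]$. They exceed $n^{3/4}$, so (12) gives
$$\sum_{p\in\mathcal P}v_p(f(i))\le3d,\qquad \sum_{p\in\mathcal P}v_p(\Delta)\le4d^2.\tag{13}$$

*A matrix of rank at most $R$.* For $i,j\in I$, set
$$A_{ij}=\sum_{p\in\mathcal P,\ p\mid i-j}v_p(f(j)),\qquad \tau=\operatorname{tr}A.$$
Row $i$ is the restriction to $I$ of the sum of those $x_{p,\zeta}$, $p\in\mathcal P$, that are positive at $i$. Hence $\operatorname{rank}A\le R$. The trace is the Frobenius inner product of $A$ with the projection onto its row space, so
$$\tau^2\le R\|A\|_F^2.\tag{14}$$
Lemma A.1 with $y=n/k$, together with $|I|W\ge(n-2R)dL$, gives
$$\frac\tau d\ge\frac nL(\log k-C)-2R.\tag{15}$$

*Its norm.* By (13), the diagonal contributes at most $3d\tau$ to $\|A\|_F^2$. A nonzero difference $i-j$ has at most one prime factor in $\mathcal P$. Each residue class modulo such a prime meets $[n]$ at most $k$ times. Thus
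$$\sum_{i\ne j}A_{ij}^2\le k\sum_{p\in\mathcal P}\sum_{j\in I}v_p(f(j))^2.$$
By (10), every entry of $x_{p,\zeta}$ except its largest is at most one. Equation (8) then bounds all its entries on $I$ by $\sqrt k$. Hence, for $j\in I$,
$$v_p(f(j))^2\le\sqrt k\sum_{\zeta,\zeta'}\min\{x_{p,\zeta}(j),x_{p,\zeta'}(j)\}.$$
The minima with $\zeta=\zeta'$ sum to $\tau$ over $p$ and $j$. For distinct integral roots, the minimum is at most $v_p(\zeta-\zeta')$ and is nonzero for at most $k$ indices $j$. By (9) and (13), these minima sum to at most $4kd^2$. Since $k^{3/2}\le d$,
$$\|A\|_F^2\le4d\tau+4k^{5/2}d^2.$$

Now (14) gives $(\tau/d)^2\le4R(\tau/d+k^{5/2})$, which implies $\tau/d\le4R+k^{5/2}$. Also $k^{5/2}\le n/L$. Comparing with (15) gives $6R\ge(n/L)(\log k-C-1)$, as required. □

**Corollary A.3 (progressions far from zero).** *If $|\alpha|\ge n^{3/2}$, the progression has rank $\Omega(n\log L/L)$. If, in addition, $\alpha$ is algebraic of degree $d\le\sqrt L$, its rank is at least $n/(12d)-1$.*

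*Proof.* We may assume that $\alpha$ is algebraic. The root $\alpha$ gives $W\ge(d+\frac12)L$. If $d\le\sqrt L$, Lemma A.1 with $y=n$ yields
$$2R\ge n\,\frac{L/2-Cd}{(d+\frac12)L}\ge\frac n{6d}.$$
This proves both assertions in that range. If $d>\sqrt L$, apply Lemma A.2. □

### A.3 The Sharp Constant

We use the theorem of Bombieri & Pila (1989): an absolutely irreducible plane curve of degree $d\ge2$ contains $O_{d,\varepsilon}(n^{1/d+\varepsilon})$ integer points of $[0,n]^2$, uniformly in its coefficients.

**Theorem A.4 (least rank).** *The minimum rank of an $n$-term progression in $\mathbb C$ is $(1/2+o(1))\,n/\log n$.*

*Proof.* Any $n$ consecutive integers in $[-n/2,n/2]$ have rank $\pi(n/2)$. This gives the upper bound.

For the lower bound, we may assume that $\alpha\notin[n]$ is algebraic and that $R\le n/L$. Lemma A.2 then bounds $d$ by an absolute constant. Lemma A.1 with $y=n$ gives $W\le d(L+O(1))$. Hence, for an absolute $K$,
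$$|f(i)|\le(Kn)^d,\qquad f_d\le K^d,\qquad \log|\Delta|=O(L).\tag{16}$$

If $d=1$, every prime in $(\sqrt{Kn},n]$ divides some $f(i)$, and no $f(i)$ has two such prime factors. The corresponding valuation vectors are nonzero and have disjoint supports. Thus $R\ge(1-o(1))n/L$.

Suppose now that $d\ge2$. Fix an integer $J\ge2$. Below, $o(\cdot)$ refers to $n\to\infty$ with $J$ fixed, uniformly in $\alpha$. Call a prime *small* if $p\le n/J$, *middle* if $n/J<p\le n$, and *large* if $p>n$.

*Step 1: the contribution of middle and large primes.* For a complex root $z$ with nearest index $i_z$, we have $|i-z|\ge|i-i_z|-\frac12$. Moreover,
$$\sum_{i\ne i_z}\log\left(|i-i_z|-\tfrac12\right)\ge\log\bigl((i_z-1)!\,(n-i_z)!\bigr)-O(L)\ge\log n!-n\log2-O(L).$$
At the at most $d$ indices $i_z$, use $|f(i)|\ge1$ instead. Omitting those indices from the displayed sums costs $O(L)$. Therefore
$$\sum_i\log|f(i)|\ge d(\log n!-n\log2)-O(L).$$

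For each $p,\zeta$, the largest entry of $x_{p,\zeta}\log p$ is $O(L)$, by (9) and (16). By (11), small primes thus contribute at most
$$d\sum_{p\le n/J}v_p(n!)\log p+O(n/J)$$
to $\sum_i\log|f(i)|$. Subtracting gives
$$\sum_{p>n/J}\log p\sum_iv_p(f(i))\ge d\sum_{p\text{ middle}}\lfloor n/p\rfloor\log p-dn\log2-O(n/J)-o(n).\tag{17}$$

*Step 2: a family of sparse vectors.* Put $\omega(i)=\sum_{p\text{ middle}}v_p(f(i))$. By (16), $\omega(i)\le d$.

Call a middle prime *exceptional* if $p\mid f_d\Delta$, or if $p^d\mid f(i)$ for some $i\in[n]$. There are $O(1)$ primes of the first kind. A prime of the second kind gives a point $(i,p)$ on a curve $f(X)=bY^d$, where $b$ is an integer with $0<|b|\le(KJ)^d$. This curve is absolutely irreducible, by Eisenstein's criterion at a simple root of $f$. Bombieri–Pila therefore bounds the number of exceptional primes by $O_J(n^{2/3})$. Each divides at most $dJ$ of the values $f(i)$, so together they contribute $o(n)$ to the left side of (17).

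Let $\mathcal X$ be the family of the following vectors in $V$:

- every nonzero $x_{p,\zeta}$ for which $p$ is a nonexceptional middle prime;
- the vector $(d-\omega(i))e_i$, for each $i$ such that $f(i)$ has a large prime factor.

In the second case $e_i\in V$, because a valuation vector of that large prime is supported on $i$ alone. The large primes contribute more than $L$ to $\log|f(i)|$, and by (16) they contribute at most $(d-\omega(i))L+O_J(1)$. Hence $d-\omega(i)\ge1$, and their contribution is at most $(1+o(1))(d-\omega(i))L$. Equation (17) now gives
$$L\sum_{x\in\mathcal X}\|x\|_1\ge d\sum_{p\text{ middle}}\lfloor n/p\rfloor\log p-dn\log2-O(n/J)-o(n).\tag{18}$$

At a nonexceptional middle prime, the roots of $f$ are integral and have distinct reductions. Its vectors therefore have disjoint supports, and (9) shows that their entries are integers. By (10), each has one entry $s\in[1,d-1]$, a further $m\le\lfloor n/p\rfloor$ entries equal to one, and zeros elsewhere. For a vector of the second kind, put $s=d-\omega(i)$ and $m=0$.

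Two distinct middle primes have product greater than $n$. Hence the supports of two members of $\mathcal X$ share at most one index. By construction,
$$\sum_{x\in\mathcal X}x(i)\le d\qquad(i\in[n]).\tag{19}$$

*Step 3: from sparse vectors to dimension.* Fix $i$, and let $y=\sum_xt_xx$, where the sum is over members of $\mathcal X$ that are positive at $i$. Their supports meet only at $i$. Cauchy–Schwarz and (19) give $y(i)^2\le d\sum_xt_x^2x(i)$, so
$$\|y\|^2\le\sum_xt_x^2\bigl(dx(i)+\|x\|^2-x(i)^2\bigr)\le\sum_xt_x^2(ds+m).$$
Here $s,m$ are the parameters of $x$. The bracket equals $ds+m$ at the distinguished entry. At any other entry of the support it equals $ds+m-(s-1)(d-1-s)$, which is no larger.

Choose $t_x=x(i)/(ds+m)$. Then (7) gives $\lambda_i\ge\sum_xx(i)^2/(ds+m)$. Summing over $i$,
$$dR\ge\sum_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\frac{s^2+m}{s+m/d}.\tag{20}$$

Define
$$w(m)=\max\left\{0,\ \frac{2m}5-\frac85+\frac2{m+2}\right\}.$$
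This function vanishes for $0\le m\le3$ and increases afterwards. We claim that
$$\Phi(x)\ge\tfrac25(s+m)-w(m).\tag{21}$$
For $m=0$ this holds because $\Phi=s$. Otherwise $d\ge s+1$, and it suffices to prove $\Phi-\frac25s\ge\frac85-\frac2{m+2}$.

- If $s=1$, then $\Phi\ge2-\frac2{m+2}$.
- If $s=2$, then $\Phi\ge3-\frac6{m+6}$, and $\frac6{m+6}-\frac2{m+2}=\frac{4m}{m^2+8m+12}\le\frac12<\frac35$.
- If $s\ge3$, then $\Phi\ge s$, so $\Phi-\frac25s\ge\frac95$.

*Step 4: summation.* Each middle prime supplies at most $d$ vectors, and $\|x\|_1=s+m$. By (20) and (21),
$$dR\ge\frac25\sum_{x\in\mathcal X}\|x\|_1-d\sum_{p\text{ middle}}w(\lfloor n/p\rfloor).$$
For $1\le m<J$, the prime number theorem gives $(1+o(1))\,n/(m(m+1)L)$ primes with $\lfloor n/p\rfloor=m$. Substituting (18),
$$\frac{RL}n\ge\sum_{m=1}^{J-1}\frac{2m/5-w(m)}{m(m+1)}-\frac25\log2-O(1/J)-o(1).$$
The full series equals
$$\frac15+\frac2{15}+\sum_{m\ge3}\frac{8/5-2/(m+2)}{m(m+1)}=\frac13+\frac8{15}-\frac1{12}=\frac{47}{60}.$$
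Since $47/60-\frac25\log2>.506$, a sufficiently large fixed $J$ gives $R\ge n/(2L)$ for all large $n$. The rank is at least $R-1$. □

**Corollary A.5 (groups and product sets).** *As $r\to\infty$, both of the following maxima equal $(2+o(1))r\log r$: the length of a progression in $\Gamma\cup\{0\}$, over groups $\Gamma\le\mathbb C^\times$ of rank $r$; and the length of a progression in $S\cdot S$, over $S\subset\mathbb C$ with $|S|=r$.*

*Proof.* In either case the progression has rank at most $r$, so Theorem A.4 gives the upper bound.

For the lower bound, we add signs to a classical factorization of Erdős. Let $S$ consist of the primes up to $Y$ and the integers in $[-Y^{2/3},Y^{2/3}]$. Then $|S|\sim Y/\log Y$. An integer in $(Y^{2/3},Y]$ has either a prime factor at least $Y^{1/3}$ or a divisor in $[Y^{1/3},Y^{2/3}]$. In both cases the cofactor is at most $Y^{2/3}$. Hence $S\cdot S$ contains every integer in $[-Y,Y]$. Take $Y\sim r\log r$ with $|S|\le r$, and enlarge $S$, or the group its nonzero elements generate, as needed. □

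## B State-Count Results

**Notation.** For a full-range bank, list the centers from the top:
$$a_i=c_{Q-i}=\frac{\alpha-i}M=1-\frac{i-1+v}M,\qquad \alpha=Q+u.$$
Define the cost $\kappa_i=-M\log a_i$ and the budget $\Lambda=-M\log b_0\sim Q\log Q$. A multiset of indices gives a product in $\Pi$ exactly when its total cost is below $\Lambda$. We have
$$\kappa_i\ge i-1+v,\qquad \kappa_i=i+O_B(1+i^2/Q)\quad(i\le Q/2).\tag{22}$$
Estimates are uniform in $u,v$. A statement for $y\asymp\sqrt\Lambda$ is meant uniformly on each range $[\eta\sqrt\Lambda,\sqrt\Lambda/\eta]$ with $\eta>0$ fixed.

### B.1 Counting Chains

Let $Z(X)$ count the multisets of positive integers with sum at most $X$. By Hardy & Ramanujan (1918), $\log Z(X)\sim\pi\sqrt{2X/3}$.

**Lemma B.1 (relevant parts).** *For each $\varepsilon>0$ there is $\eta>0$ such that, for large $X$, at most $e^{\varepsilon\sqrt X}$ multisets with sum at most $X$ have all their parts outside the window $[\eta\sqrt X,\sqrt X/\eta]$.*

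*Proof.* Put $t=\varepsilon/2$. The count is at most $e^{t\sqrt X}\prod_k(1-e^{-tk/\sqrt X})^{-1}$, where $k$ ranges outside the window. The function $g(x)=-\log(1-e^{-tx})$ is decreasing and integrable on $(0,\infty)$. The logarithm of the count is therefore at most
$$\sqrt X\left(t+\int_0^\eta g+\int_{1/\eta-1}^\infty g\right).$$
Choose $\eta$ so that the integrals sum to at most $t$. □

**Lemma B.2 (independent centers of positive density).** *Fix $\theta\in(0,1]$. Suppose $G\subseteq[Q]$ satisfies the following for $y\asymp\sqrt\Lambda$: the set $G\cap[1,y]$ has at least $(\theta-o(1))y$ elements, and the numbers $\alpha-i$ indexed by it are multiplicatively independent. Then*
$$\log|\Pi|\ge(1-o(1))\,\pi\sqrt{2\theta\Lambda/3}.$$

*Proof.* Let $i_k$ be the $k$th smallest element of $G$. For $k\asymp\sqrt\Lambda$, the hypothesis and (22) give $\kappa_{i_k}\le(1+o(1))k/\theta$.

Put $X=(1-\varepsilon)\theta\Lambda$. By Lemma B.1, at least $Z(X)e^{-\varepsilon\sqrt X}$ multisets with sum at most $X$ have all their parts in the window. Replace each part $k$ by $i_k$. The resulting multisets have cost below $\Lambda$. By independence, those of equal cardinality have distinct products. There are at most $X+1$ cardinalities, so
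$$|\Pi|\ge Z(X)e^{-\varepsilon\sqrt X}/(X+1).$$
Let $Q\to\infty$ and then $\varepsilon\to0$. □

### B.2 Full-Range Banks

**Theorem B.3 (every offset).** *For fixed $B$, all full-range banks with large $Q$ satisfy (5). If $u$ is transcendental, the upper bound is an asymptotic equality. If $u$ is algebraic of degree at most a fixed $d$, then $\log N(c)=\Omega(\sqrt{Q\log Q/d})$ for $Q\ge Q_0(B,d)$.*

*Proof.* By (22), an admissible multiset uses index $1$ at most $B\Lambda$ times. Its other indices, each reduced by one, have sum at most $\Lambda$. Thus $|\Pi|\le(B\Lambda+1)Z(\Lambda)$, and (2) gives the upper bound. For transcendental $u$, Lemma B.2 with $G=[Q]$ and $\theta=1$ gives equality.

For the other lower bounds, take $\sqrt Q\le n\le Q^{2/3}$. The centers $a_1,\dots,a_n$ form a progression with $|\alpha|\ge n^{3/2}$, and each costs at most $2n$. Let $\rho$ be its rank. Choose $\min\{\rho,\lfloor\Lambda/(3n)\rfloor\}$ independent centers among them. All their subset products are distinct and belong to $\Pi$, so
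$$\log_2N(c)\ge\min\{\rho,\lfloor\Lambda/(3n)\rfloor\}.$$
Take $n=\lceil\sqrt Q\,\log Q/\sqrt{\log\log Q}\rceil$. By the first assertion of Corollary A.3, both terms are $\Omega(\sqrt{Q\log\log Q})$. For degree at most $d$, take $n=\lceil\sqrt{d\Lambda}\rceil$ and use the second assertion. □

The next proof uses the following consequence of Matomäki & Radziwiłł (2016, Theorem 1). Let $h\le X$ tend to infinity. Uniformly over multiplicative functions $g:\mathbb N\to[-1,1]$, the mean of $g$ on $[x,x+h]$ is within $o(1)$ of its mean on $[X,2X]$, for all but $o(X)$ integers $x\in[X,2X]$.

**Theorem B.4 (standard bank).** *For the centers $j/(Q+1)$, $1\le j\le Q$, equation (6) holds along a set of $Q$ of natural density one.*

*Proof.* Here $\alpha=M=Q+1$ and $\kappa_i\ge i$. Let $X$ be the power of two with $X\le M<2X$, and put $\theta=\log2$. Define
$$G'=\{i\in[Q]:M-i\text{ has a prime factor}>\sqrt X\},$$
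$$G=\{i\in[Q]:M-i\text{ has a prime factor}>\sqrt M\log M\}.$$

*Density.* The indicator of integers with no prime factor above $\sqrt X$ is multiplicative. By Dickman's theorem, its mean on $[X,2X]$ is $1-\theta+o(1)$. Apply the short-interval theorem with $h=t\sqrt{X\log X}$, for each fixed rational $t>0$. A diagonal choice over $t$, followed by monotonicity in $y$, gives a density-one set of $M$ along which
$$|G'\cap[1,y]|=(\theta+o(1))y\qquad(y\asymp\sqrt\Lambda).\tag{23}$$
The same estimate holds for $G$, because the two counts differ by at most
$$\sum_{\sqrt X<p\le\sqrt M\log M}\left(\frac yp+1\right)=o(y)+O(\sqrt M)=o(y).$$

*Lower bound.* If $y\asymp\sqrt\Lambda$, then $y<\sqrt M\log M$ for large $M$. For $i\in G\cap[1,y]$, the number $M-i$ thus has a prime factor dividing no other $M-j$ with $1\le j\le y$. These numbers are independent, and Lemma B.2 applies.

*Upper bound.* Fix $\varepsilon>0$, and take the window of Lemma B.1 for the budget $\Lambda$. Split an admissible multiset into three parts.

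The indices outside the window allow at most $e^{\varepsilon\sqrt\Lambda}$ choices.

Replace each index $i\in G'$ inside the window by its position in $G'$. By (23), that position is at most $(\theta+o(1))i$. These indices therefore allow at most $Z((\theta+o(1))\Lambda)$ choices.

The remaining indices have a product of the form $M^{-k}m$. Here $k\le\Lambda$, and $m\le M^\Lambda$ is an integer with no prime factor above $\sqrt X$. The number of such products is at most
$$(\Lambda+1)(\Lambda\log_2M+1)^{\pi(\sqrt X)}=e^{O(\sqrt M)}=e^{o(\sqrt\Lambda)}.$$

Multiplying the three counts and letting $\varepsilon\to0$ gives $\log|\Pi|\le(1+o(1))\pi\sqrt{2\theta\Lambda/3}$. Equation (2) completes the proof. □

### B.3 Fixed Anchors and Nearby Banks

**Theorem B.5 (fixed anchors).** *Fix $0<\ell<\bar a<1$ and an integer $H$ with $\bar a^H<\ell<\bar a^{H-1}$. For any sequence of evenly spaced banks with $c_0\to\ell$ and $c_{Q-1}\to\bar a$,*
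$$\Omega\bigl((Q/\log Q)^H\bigr)\le N(c)\le O(Q^H)$$
*as $Q\to\infty$. The implied constants depend only on $\ell$ and $\bar a$.*

*Proof.* For large $Q$, we have $c_{Q-1}^H<b_0$. Products in $\Pi$ then have at most $H-1$ factors, so (2) gives $N(c)\le Q(Q+1)^{H-1}$.

Since $\ell<\bar a^{H-1}$, there is $\eta>0$ with the following property for large $Q$. Each of the lowest $\lfloor\eta Q\rfloor$ boundaries is smaller than every product of $H-1$ of the highest $\lfloor\eta Q\rfloor$ centers.

Both lists are progressions. By Theorem A.4, each has rank at least $2k$, for some $k=\Omega(Q/\log Q)$. Choose $k$ independent boundaries from the first list. The second list has rank at least $k$ modulo these, so we can add $k$ of its centers while keeping all $2k$ numbers independent. Dividing one chosen boundary by $H-1$ distinct chosen centers gives $k\binom{k}{H-1}$ distinct points of $\mathcal T$. Now apply (1). □

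For $\ell=.02$ and $\bar a=.98$, we have $\log\ell/\log\bar a=193.6\ldots$, so $H=194$.

**Proposition B.6 (a nearby bank with few states).** *For every full-range bank $c$ and every $0<\varepsilon<1$, some bank $c'$ satisfies $|c'_j-c_j|\le\varepsilon/M$ for all $j$ and $N(c')=O_B(Q^2\log Q/\varepsilon)$.*

*Proof.* Round each center down to a power of $q=e^{-\varepsilon/M}$. Each moves by at most $\varepsilon/M$, which is less than the spacing, so strict order is preserved. The lowest new boundary is at least $qb_0$. Every product of new centers is a power of $q$, and at most $\Lambda/\varepsilon+2$ of these exceed that boundary. Apply (2). □
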